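# SVD ranking beyond low rank: entrywise guarantees under strong stochastic transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVD-RS algorithm of d'Aspremont, Cucuringu and Tyagi ranks $n$ items using the two leading singular vectors of a skew-symmetric matrix of comparisons. Its existing guarantees, the strongest of which is due to Zhong and Ling, assume that expected comparisons are proportional to score differences, so that the expected matrix has rank two. We remove this assumption. For every strongly stochastically transitive matrix, whatever its rank, we show that SVD-RS returns the correct order and that the leading singular plane is separated by an explicit spectral gap. From this we derive entrywise and ranking guarantees that need only order $n\log n$ noisy comparisons when the coherence and noise level are fixed. They cover win/loss data and unknown monotone distortions of the score differences. In the original outlier model, our bound needs a weaker signal than that of Zhong and Ling, and its leading term has no coherence factor.

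**Keywords:** ranking, singular value decomposition, stochastic transitivity, Perron–Frobenius theory, entrywise perturbation bounds.

## 1 Introduction

Suppose that $n$ items are compared along the edges of a random graph, and that the outcomes are stored in a skew-symmetric matrix $H$. If the outcome for $\{i,j\}$ is on average proportional to a score difference $r_i-r_j$, then $\mathbb EH$ has rank two. Its range is spanned by $r$ and the all-ones vector. This observation underlies the SVD-RS algorithm of d'Aspremont, Cucuringu and Tyagi [1].

The main theorem of [1] is an $\ell_\infty$ bound for the vector computed by SVD-RS in the Erdős–Rényi Outliers (ERO) model, from which score and rank guarantees follow. For equally spaced scores it asks for order $n^{4/3}(\log n)^{2/3}$ comparisons. Zhong and Ling [2] reduced this to order $n\log n$.

Both analyses depend on exact linearity. If only the winner is recorded, or margins are capped or rounded, the expected matrix can have full rank. It is then unclear whether its leading singular vectors determine the ranking, even without noise. We show that they do.

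**Contributions.**

- For every matrix with strong stochastic transitivity (SST), SVD-RS orders the items correctly, and there is a spectral gap controlled by the coherence. Under the stochastic triangle inequality (STI), the relative gap is at least an absolute constant (Theorem 1).
- We extend the $\ell_\infty$ theorem of [1, 2] to all SST models with bounded independent noise (Theorem 2). In the ERO model, the result lowers the signal strength required in [2] by a factor $\sqrt{\log n}$ and removes the coherence from the leading error term. The rate is minimax optimal at bounded coherence (Proposition 5).
- We deduce ranking guarantees (Theorem 3). For equally spaced scores observed through an unknown monotone link, order $n\log n$ comparisons make the maximum displacement an arbitrarily small fraction of $n$ (Corollary 4).

**Outline.** Section 2 discusses earlier work, and Section 3 describes the model and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 lists open questions. The appendices contain standard tools and the proof of one random matrix lemma.

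**Notation.** We write $e$ for the all-ones vector, $u=e/\sqrt n$, and $\Pi=I-uu^T$. For a matrix $B$, the $i$th row is $B_i$, the submatrix with rows in $J$ is $B_J$, and $\|B\|_{2,\infty}=\max_i\|B_i\|_2$. Its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. Throughout, $n\ge4$.

## 2 Related work

### 2.1 Perturbation literature

The closest works are [1] and [2], with which we compare in Section 3.2. The first uses bounds from [3] on powers of the noise matrix, which lose a power of $\log n$ at each multiplication. The second uses the leave-one-out method [4]. Our perturbation argument borrows the Neumann series from [3] and the decoupling idea from [4]. To avoid the logarithmic losses, we leave out a random set of rows.

Reduced dependence on coherence has been studied by Yan and Levin [5, 6], and bias caused by heterogeneous noise by Liu, Wang and Wang [7]. Such perturbation results take the spectral structure of the expected matrix as given. Here that structure has to be derived from order relations among the entries.

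### 2.2 Ranking literature

SST is a standard nonparametric model for comparisons [8], often combined with STI [9]. Row sums are known to rank consistently under SST [10]. Tailored multistage algorithms give smaller ranking errors than ours, both for SST [11] and for noisy sorting [12]. When inliers are exact, cycle consistency can give exact recovery [13]. Our subject is the guarantee for SVD-RS, and we do not claim that its ranking is optimal among all algorithms.

Entrywise bounds for other spectral methods are known for Rank Centrality in the Bradley–Terry–Luce (BTL) model [14, 15] and for SerialRank [16]. The latter builds on the theorem of Atkins, Boman and Hendrickson [17] that a Robinson similarity matrix has a monotone Fiedler vector. Theorem 1 is a skew-symmetric counterpart, and it too rests on Perron's theorem. We have not found it in the literature. Rank-two components of non-additive comparison matrices are used as ratings in [18]. The triangle identity (5.5) expresses the Hodge decomposition of [19].

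## 3 Problem setup and main results

For $i<j$, let $H_{ij}=\xi_{ij}R_{ij}$, where $\xi_{ij}\sim\mathrm{Bernoulli}(p)$ and $|R_{ij}|\le M$. All these variables are independent, and the laws of the $R_{ij}$ may differ. Set $H_{ji}=-H_{ij}$, $H_{ii}=0$, and
$$A=\mathbb EH,\qquad Z=H-A.$$
We assume $A\ne0$. For the analysis we label the items from best to worst; the algorithm does not use the labels. Our structural assumption is that a better item does at least as well against every opponent:
$$A_{ik}\ge A_{jk}\qquad\text{for all }i<j\text{ and all }k.\tag{SST}$$
In particular, $A_{ik}\ge\max\{A_{ij},A_{jk}\}$ and $A_{ij},A_{jk}\ge0$ whenever $i\le j\le k$. Some bounds improve under the additional condition
$$A_{ik}\le A_{ij}+A_{jk}\qquad\text{for all }i<j<k.\tag{STI}$$

For example, let $r_1\ge\dots\ge r_n$ and $A_{ij}=\eta pF(r_i-r_j)$, where $\eta\in(0,1]$ is the probability that a comparison is not replaced by a centered outlier. SST holds for every odd nondecreasing link $F$. STI holds as well if $F$ is concave on $[0,\infty)$. This includes:

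- the ERO model, where $F(t)=t$, $r_i\in[0,M]$, and outliers are uniform on $[-M,M]$;
- noisy sorting, where $F(t)=\operatorname{sign}(t)$;
- the BTL and Thurstone models with $\pm1$ outcomes, and capped margins.

Rounded margins and thresholds for draws give SST, but in general not STI.

### 3.1 Main idea: a hidden positive matrix

Let $B$ be skew-symmetric. Its nonzero singular values have even multiplicity. Suppose that $\sigma_2(B)>\sigma_3(B)$, let $P$ project onto the leading singular plane, and suppose that $Pe\ne0$. Define
$$x(B)=\frac{Pe}{\|Pe\|_2},\qquad y(B)=\frac{B\,x(B)}{\sigma_1(B)}.$$
Since $B^TB=-B^2$, these vectors form an orthonormal basis of that plane, and
$$Bx=\sigma_1y,\qquad By=-\sigma_1x,\qquad y\perp e.\tag{3.1}$$

**Algorithm (SVD-RS [1]).** Compute $\hat\sigma=\sigma_1(H)$, $\hat x=x(H)$ and $\hat y=y(H)$. Rank the items by decreasing $\hat y_i$.

Up to sign, $\hat y$ is the vector $\tilde u_2$ of [1]. There the sign is chosen by counting upsets, and the guarantees hold up to sign. We choose it by the condition $\hat y^THe>0$, and our bounds show that this choice is correct.

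Write $\sigma=\sigma_1(A)$, $x=x(A)$ and $y=y(A)$. By (3.1), $x$ is a top eigenvector of $A^T\Pi A$. Up to a factor $n$, the entries of this matrix are covariances between columns of $A$. Under SST all columns are nonincreasing, so these covariances are nonnegative. Perron's theorem then gives $x\ge0$. Hence $\sigma y=Ax$ is a nonnegative combination of nonincreasing columns.

### 3.2 Summary of main theoretical results

Define the signal-to-noise ratio, the coherence and a sparsity factor by
$$\theta=\frac{\sigma}{M\sqrt{np}},\qquad \mu=\frac{\sqrt n\,\|A\|_{2,\infty}}{\sigma},\qquad \kappa=1+\frac{\log n}{\sqrt{np}}.$$
We always have $\sqrt2\le\mu\le\sqrt n$. When $np\ge\log n$, we also have $\kappa\le2\sqrt{\log n}$. The table compares bounds on $\sqrt n\,\|\hat y-y\|_\infty$ in this range, up to constants.

| Result | Model | Condition | Bound |
|---|---|---|---|
| [1] | ERO | $\theta\gtrsim1$ | contains the term $\sqrt n/\theta^3$ |
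| [2] | ERO | $\theta\gtrsim\sqrt{\log n}$ | $\mu\sqrt{\log n}/\theta$ |
| Theorem 2 | SST and STI, including ERO | $\theta\gtrsim1$ | $\sqrt{\log n}/\theta+\kappa\mu/\theta^2$ |
| Theorem 2 | SST | $\theta\gtrsim\mu^3$ | $\mu^4\sqrt{\log n}/\theta$ |

The ratio of the third bound to the second is at most $1/\mu+2/\theta$.

## 4 Theoretical results for SVD-RS

### 4.1 Analysis of the expected matrix

The first theorem is deterministic. Put $\omega_k=k(n+1-k)/n^2$.

**Theorem 1 (order and spectral gap).** *Let $A\neq0$ be skew-symmetric and satisfy SST. Then $x$ and $y$ are well defined, $x\ge0$, and $y_1\ge\dots\ge y_n$. Moreover, the following hold.*

*(a) We have $\sigma_3(A)^2\le\big(1-\frac1{4\mu^2}\big)\sigma^2$, and for all $i<j$,*
$$\sqrt n\,(y_i-y_j)\ \ge\ \frac{\min\{i,n+1-j\}}{2\mu}\cdot\frac{\|A_i-A_j\|_2^2}{\sigma^2}.\tag{4.1}$$
*In particular, two items are tied only if their rows coincide.*

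*(b) If STI also holds, then*
$$\sigma_3(A)^2\le\frac{\sigma^2}2,\qquad \|A\|_F^2\le3\sigma^2,\qquad \|A\Pi\|_{2,\infty}^2\le\frac{6\sigma^2}n,\qquad \frac{\omega_k}{\sqrt6}\le\sqrt n\,x_k\le\sqrt6\quad(k\in[n]).$$

**Remark 1 (SST is necessary if items may be duplicated).** Suppose $A_{ik}<A_{jk}$ for some $i<j$, and let $c$ be column $k$ of $A$. Add $N$ copies of item $k$. The new matrix differs from the rank-two matrix $\begin{pmatrix}0&c\mathbf 1^T\\-\mathbf 1c^T&0\end{pmatrix}$, whose norm is $\|c\|_2\sqrt N$, by a matrix of fixed norm. By the Davis–Kahan theorem, its vector $y$ is within $o(1)$ of $(c/\|c\|_2,0)$ as $N\to\infty$. So $j$ is eventually ranked above $i$.

**Remark 2 (SST alone gives no universal gap).** Let $B$ be the $m\times m$ matrix with ones in its first row and last column, and zeros elsewhere. Then $A=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix}$ satisfies SST. Its singular values $\sigma_1,\sigma_3$ equal $(\sqrt{4m-3}\pm1)/2$, so their ratio tends to one.

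### 4.2 Analysis under sampling and noise

**Theorem 2 ($\ell_\infty$ recovery).** *There are absolute constants $C_0,C$ with the following property. Suppose $A$ satisfies SST. Set $L=1$ if it also satisfies STI, and $L=\mu$ otherwise. If $np\ge\log n$ and $\theta\ge C_0L^3$, then with probability at least $1-8n^{-3}$ the vector $\hat y$ is well defined and*
$$\sqrt n\,\max\Big\{\|\hat y-y\|_\infty,\ \frac{\|\hat\sigma\hat y-\sigma y\|_\infty}{\sigma}\Big\}\ \le\ \Upsilon:=CL^4\Big(\frac{\sqrt{\log n}}{\theta}+\frac{\kappa\mu}{\theta^2}\Big).$$

**Example 1 (scores in the ERO model).** Let $\bar r=\Pi r$. Then $L=1$ and
$$y=\frac{\bar r}{\|\bar r\|_2},\qquad \sigma=\eta p\sqrt n\,\|\bar r\|_2,\qquad \theta=\frac{\eta\sqrt p\,\|\bar r\|_2}M,\qquad \mu^2=1+n\|y\|_\infty^2.$$
Up to constants, the hypotheses of Theorem 2 are those of [1]. The score estimate $\tilde r=\hat\sigma\hat y/(\eta p\sqrt n)$ analyzed there satisfies
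$$\|\tilde r-\bar r\|_\infty\lesssim M\sqrt{\frac{\log n}{\eta^2pn}}+\frac{\kappa\|\bar r\|_\infty}{\theta^2}.$$
The first term does not depend on $r$. For instance, fix $p$ and $\eta$, and let about $\sqrt n$ items have score $M$ and the rest score $0$. Then $\theta\asymp\mu\asymp n^{1/4}$, and Theorem 2 improves the bound of [2] by a factor of order $n^{1/4}$.

**Recovering ranks.** Call a pair $i<j$ *inverted* if $\hat y_i\le\hat y_j$. The *displacement* of an item is the number of inverted pairs containing it. Its maximum over the items bounds the maximum displacement error of [1], however ties are broken. Let $\tau(i)$ be the item placed in position $i$, and let $A^\tau_{ij}=A_{\tau(i)\tau(j)}$.

**Theorem 3 (rank recovery).** *On the event of Theorem 2, the following hold.*

*(a) Every inverted pair satisfies $\sqrt n(y_i-y_j)\le2\Upsilon$. Under STI it also satisfies $\sum_k\omega_k(A_{ik}-A_{jk})\le5\sigma\Upsilon$.*

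*(b) If $\Upsilon\le\mu$, then*
$$\|A^\tau-A\|_F^2\le32\,\mu\Upsilon\Big(1+\log\frac\mu\Upsilon\Big)\|A\|_F^2.$$

In the ERO model, part (a) bounds the displacement of item $i$ by the number of other scores within $2\Upsilon\|\bar r\|_2/\sqrt n$ of $r_i$. The next result treats equally spaced scores, the running example of [1, 2]. Those papers cover the link $F(t)=t$.

**Corollary 4 (unknown link).** *Fix $c>0$. Let $M=1$ and $A_{ij}=\eta pF((j-i)/n)$, where $F:[-1,1]\to[-1,1]$ is odd and nondecreasing with $F(1/4)\ge c$. Suppose that*
$$\varepsilon:=\sqrt{\frac{\log n}{\eta^2pn}}$$
*is sufficiently small in terms of $c$. With probability at least $1-8n^{-3}$, every item $i$ has displacement at most*
$$C(c)\,n\,\min\Big\{\sqrt\varepsilon,\ \frac{n\varepsilon}{\min\{i,n+1-i\}}\Big\}.$$
*If in addition $F(t)-F(s)\ge c(t-s)$ for all $t>s$, every displacement is at most $C(c)\,n\varepsilon$.*

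The expected number of comparisons is of order $n\log n/(\eta\varepsilon)^2$. The last assertion covers BTL and Thurstone links with a fixed range of scores. It gives them the rate that [2] obtains for the linear link.

**Optimality.** No estimator improves on the rate of Theorem 2 over the models of bounded coherence.

**Proposition 5.** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $\eta\in(0,1]$ and $\eta^2pn\ge\log n$. There is a finite family of models with $\mu\le3$ and $\theta\asymp\eta\sqrt{np}$, each satisfying SST and STI for some order of the items. For every estimator $\check y$, one of these models gives*
$$\mathbb P\Big(\sqrt n\,\|\check y-y\|_\infty\ge c_0\frac{\sqrt{\log n}}{\theta}\Big)\ge\frac12.$$

## 5 Proofs

### 5.1 Proof of Theorem 1

**Step 1: Positivity.** For $1\le a,b<n$, let
$$\Gamma_{ab}=\mathbf 1_{[a]}^T\Pi\mathbf 1_{[b]}=\frac{\min\{a,b\}\,(n-\max\{a,b\})}n>0.$$
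Expanding vectors in the step functions $\mathbf 1_{[a]}$ gives the discrete form of Hoeffding's covariance identity,
$$f^T\Pi g=\frac1n\sum_{j<l}(f_j-f_l)(g_j-g_l)=\sum_{a,b}\Gamma_{ab}(f_a-f_{a+1})(g_b-g_{b+1}).\tag{5.1}$$
Put $d_{ak}=A_{ak}-A_{a+1,k}\ge0$ and $K=A^T\Pi A$. Then $K_{kl}=\sum_{a,b}\Gamma_{ab}d_{ak}d_{bl}$.

Let $S$ index the nonzero columns of $A$. These columns are nonconstant, because $A$ has zero diagonal. Thus $K$ is strictly positive on $S\times S$ and zero elsewhere. By Perron's theorem its largest eigenvalue is simple, with a unit eigenvector $x^*$ that is positive on $S$ and zero outside $S$.

**Step 2: Identifying the singular vectors.** Let $V$ be the eigenspace of $A^TA=AA^T$ for $\sigma^2$. It has dimension at least two, so $V\cap e^\perp\neq\{0\}$. For $v\in V\cap e^\perp$,
$$K(A^Tv)=\sigma^2A^T\Pi v=\sigma^2A^Tv.$$
Since $\|K\|_2\le\sigma^2$, the top eigenvalue of $K$ is $\sigma^2$. This eigenvalue is simple and $A^T$ is injective on $V$, so $\dim(V\cap e^\perp)=1$. Therefore $\dim V=2$ and $Pe\ne0$.

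It follows that $x$ and $y$ are well defined, and that $x=A^Ty/\sigma=\pm x^*$. As $x^Te>0$, we have $x=x^*$. For $i<j$, SST now gives
$$\sigma(y_i-y_j)=\sum_k(A_{ik}-A_{jk})x_k\ge0.\tag{5.2}$$

**Step 3: Separation and gap under SST.** Let $Y_a=y_1+\dots+y_a$, so that $Y_0=Y_n=0$. Summation by parts in $\sigma x=A^Ty$ yields
$$\sigma x_k=\sum_ad_{ak}Y_a.\tag{5.3}$$
By (3.1), $\|y\|_\infty\le\mu/\sqrt n$. The sequence $Y$ is concave, and its maximum is $\|y\|_1/2\ge\sqrt n/(2\mu)$. Also, (5.1) and $\Gamma_{ab}\le\Gamma_{aa}$ give
$$Y_a=\sum_b\Gamma_{ab}(y_b-y_{b+1})\le\Gamma_{aa}(y_1-y_n).$$
Hence
$$\frac{\min\{a,n-a\}}{2\mu\sqrt n}\le Y_a\le\frac{2\mu}{\sqrt n}\,\Gamma_{aa}.\tag{5.4}$$

Keeping only $i\le a<j$ in (5.3), we obtain
$$\sigma x_k\ge(A_{ik}-A_{jk})\frac{\min\{i,n+1-j\}}{2\mu\sqrt n}.$$
Substitution in (5.2) proves (4.1).

For the gap we use a Doeblin-type minorization. The formula for $\Gamma$ and (5.4) give
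$$\Gamma_{ab}\ge\frac{\Gamma_{aa}\Gamma_{bb}}n\ge\frac{Y_aY_b}{4\mu^2}.$$
By (5.3), the matrix $K-\frac{\sigma^2}{4\mu^2}xx^T$ is therefore entrywise nonnegative. It is supported on $S\times S$, where it has the strictly positive eigenvector $x$. Its spectral radius is thus $(1-\frac1{4\mu^2})\sigma^2$, and this bounds the second eigenvalue $\lambda_2(K)$. Finally, $A^TA-K$ has rank at most one, so $\sigma_3(A)^2\le\lambda_2(K)$ by interlacing. This proves (a).

**Step 4: The gap under STI.** Expanding the square gives
$$\sum_{i,j,k}(A_{ij}+A_{jk}+A_{ki})^2=3n\|A\|_F^2-6\|Ae\|_2^2.\tag{5.5}$$
For $i\le j\le k$, SST and STI imply
$$0\le A_{ij}+A_{jk}-A_{ik}\le\min\{A_{ij},A_{jk},A_{ik}\}.$$
The summands in (5.5) are invariant under permutations of $i,j,k$. Each is therefore at most $\frac13(A_{ij}^2+A_{jk}^2+A_{ki}^2)$, and their sum is at most $n\|A\|_F^2$. Consequently
$$2\sigma^2+2\sigma_3(A)^2\le\|A\|_F^2\le\frac3n\|Ae\|_2^2\le3\sigma^2.$$
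This gives the first two claims of (b).

**Step 5: Bounding $x$ under STI.** For $k<l$ and every $i$, we have $0\le A_{il}-A_{ik}\le2A_{kl}$. Indeed, if $i\le k$ or $i\ge l$, STI gives the upper bound $A_{kl}$. If $k<i<l$, the difference equals $A_{ki}+A_{il}$, and SST applies. By (5.1),
$$\|A_i\Pi\|_2^2\le\frac4n\sum_{k<l}A_{kl}^2\le\frac{6\sigma^2}n.$$
Since $\sigma x=-A\Pi y$, we get $\|x\|_\infty\le\sqrt{6/n}$. As $x$ is a nonnegative unit vector, $x^Te\ge\sqrt{n/6}$.

For the lower bound, let $w_{jl}=A_{jl}(y_j-y_l)\mathbf 1_{\{j<l\}}$. This array is nonincreasing in $j$ and nondecreasing in $l$. Its average over $\{j\le k\}\times\{l\ge k\}$ is therefore at least its average over $[n]^2$. Its total is $y^TAe=\sigma x^Te$. Using (5.1), dropping nonnegative terms, and applying STI, we find
$$\sigma x_k=\frac1n\sum_{j<l}(A_{jk}-A_{lk})(y_j-y_l)\ge\frac1n\sum_{j\le k\le l}w_{jl}\ge\frac{\omega_k}n\,\sigma x^Te\ge\frac{\sigma\omega_k}{\sqrt{6n}}.\qquad\blacksquare$$

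### 5.2 Proof of Theorem 2

For either value of $L$, Theorem 1 and the definition of $\mu$ give
$$\sigma^2-\sigma_3(A)^2\ge\frac{\sigma^2}{4L^2},\qquad \|A\|_F\le\sqrt3L\sigma,\qquad \|A\Pi\|_{2,\infty}\le\frac{\sqrt6L\sigma}{\sqrt n}.\tag{5.6}$$
As in Step 5 above, $\|Pu\|_2=x^Tu\ge1/(\sqrt6L)$. Since $|A_{ij}|\le pM$, we also have
$$\|x\|_\infty,\ \|y\|_\infty\le\frac\mu{\sqrt n}\le\frac{\sqrt p}{\theta}.\tag{5.7}$$

We control the noise with the following lemma, proved in Appendix C.

**Lemma 6.** *Let $np\ge\log n$ and $X=Z/(M\sqrt{np})$. There are absolute constants $C_1,C_2$ such that, for every fixed matrix $U$ with $n$ rows, with probability at least $1-2n^{-3}$ we have $\|X\|_2\le C_1$ and*
$$\|X^kU\|_{2,\infty}\le C_2^k\Big(\sqrt{\frac{\log n}n}\,\|U\|_F+\kappa\|U\|_{2,\infty}\Big)\qquad\text{for all }k\ge1.$$

We work on the events of the lemma for $U=A$ and $U=A\Pi$. Set
$$\delta=\frac{L^3}\theta,\qquad \zeta=\frac1\theta\sqrt{\frac{\log n}n}+\frac1{\theta^2}.$$

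**Step 1: An $\ell_2$ bound.** Let $\Delta=H^TH-A^TA$. By Weyl's inequality,
$$|\hat\sigma-\sigma|\le\|Z\|_2\lesssim\sigma/\theta,$$
and likewise $\|\Delta\|_2\lesssim\sigma^2/\theta$. If $C_0$ is large, (5.6) and the Davis–Kahan theorem show that $\sigma_2(H)>\sigma_3(H)$. They also show that the leading projector $\hat P$ of $H$ satisfies $\|\hat P-P\|_2\lesssim L^2/\theta$. For large $C_0$ this is less than $\|Pu\|_2/2$. Thus $\hat x$ and $\hat y$ are well defined, and
$$\|\hat x-x\|_2+\|\hat y-y\|_2\lesssim\delta.$$
In particular, $x^T\hat x$ and $y^T\hat y$ are both $1-O(\delta^2)$.

**Step 2: Two scalar estimates.** Fix a vector $v$ and $w\in\{x,y\}$. The sum
$$v^TZw=\sum_{i<j}Z_{ij}(v_iw_j-v_jw_i)$$
has variance at most $pM^2\|v\|_2^2$. By (5.7), its terms are bounded by $4M\|v\|_2\sqrt p/\theta$. Bernstein's inequality and $\log n\le\sqrt n$ give, with probability at least $1-n^{-3}$,
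$$|v^TZw|\lesssim M\sqrt p\,\|v\|_2\Big(\sqrt{\log n}+\frac{\log n}\theta\Big)\le\sigma\zeta\|v\|_2.\tag{5.8}$$
We use this for three deterministic pairs of vectors.

First, $\hat\sigma\,y^T\hat y=y^TH\hat x=\sigma x^T\hat x+y^TZx+y^TZ(\hat x-x)$. Therefore
$$|\hat\sigma/\sigma-1|\lesssim\delta^2+\zeta.\tag{5.9}$$

Next, write $u=(u^Tx)x+u_\perp$, where $u_\perp$ is orthogonal to $x$ and $y$. Let $v\perp x,y$ solve $(\sigma^2I-A^TA)v=u_\perp$. By (5.6), $\|v\|_2\le4L^2/\sigma^2$. Since $H^TH\hat x=\hat\sigma^2\hat x$ and $v\perp x$,
$$u_\perp^T\hat x=v^T\Delta x+v^T\big((\sigma^2-\hat\sigma^2)I+\Delta\big)(\hat x-x).$$
The second term is $O(L^2\delta/\theta)=O(\delta^2)$. The first equals
$$(Av)^TZx-\sigma v^TZy+v^TZ^TZx,$$
which is $O(L^2\zeta)$ by (5.8) and the bound on $\|Z\|_2$. Hence
$$|u^T(\hat x-x)|\lesssim\delta^2+L^2\zeta.\tag{5.10}$$

**Step 3: Bounding $\|Z\hat x\|_\infty$.** Let $W=Z/\hat\sigma$, so that $W=tX$ with $0<t\le2/\theta$. Applying (3.1) to $H$ gives
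$$\hat x=-A\hat y/\hat\sigma-W\hat y,\qquad \hat y=A\hat x/\hat\sigma+W\hat x.$$
Thus $(I+W^2)\hat x=-(A\hat y+WA\hat x)/\hat\sigma$. Since $\hat y=\Pi\hat y$, the Neumann series yields
$$Z\hat x=-\sum_{k\ge0}(-1)^k\big(W^{2k+1}A\Pi\,\hat y+W^{2k+2}A\,\hat x\big).$$
The term of first order in $W$ involves only $A\Pi$, whose rows are small by (5.6). This is what removes the coherence from the leading term under STI.

Lemma 6, (5.6) and $\kappa\le2\sqrt{\log n}$ give
$$\|X^kA\Pi\|_{2,\infty}\lesssim C_2^k\frac{\sigma}{\sqrt n}L\sqrt{\log n},\qquad \|X^kA\|_{2,\infty}\lesssim C_2^k\frac{\sigma}{\sqrt n}\big(L\sqrt{\log n}+\kappa\mu\big).$$
The vectors $\hat x,\hat y$ have unit length, and $C_2t\le1/2$ for large $C_0$. Summing the series, we obtain
$$\frac{\sqrt n}\sigma\|Z\hat x\|_\infty\lesssim\frac{L\sqrt{\log n}}\theta+\frac{\kappa\mu}{\theta^2}.\tag{5.11}$$

**Step 4: Putting it together.** We have
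$$\hat\sigma\hat y-\sigma y=Au\cdot u^T(\hat x-x)+A\Pi(\hat x-x)+Z\hat x,$$
and $\|Au\|_\infty\le\sigma\mu/\sqrt n$. By (5.6), (5.10) and (5.11),
$$\frac{\sqrt n}\sigma\|\hat\sigma\hat y-\sigma y\|_\infty\lesssim\mu\delta^2+L^2\mu\zeta+L\delta+\frac{L\sqrt{\log n}}\theta+\frac{\kappa\mu}{\theta^2}.$$
Since $\mu\le\sqrt n$, we have $\mu\zeta\le\sqrt{\log n}/\theta+\mu/\theta^2$. If $L=1$, then $\mu\delta^2=\mu/\theta^2$. If $L=\mu$, then $\mu\delta^2\le L\delta=L^4/\theta$. This proves the bound on $\hat\sigma\hat y-\sigma y$.

The bound on $\hat y-y$ follows from (5.7), (5.9) and
$$\hat y-y=\frac{\hat\sigma\hat y-\sigma y}{\hat\sigma}+\Big(\frac\sigma{\hat\sigma}-1\Big)y.$$
The total failure probability is at most $4n^{-3}+3n^{-3}$. $\blacksquare$

### 5.3 Proof of Theorem 3

An inverted pair satisfies $y_i-y_j\le2\|\hat y-y\|_\infty$. Under STI, combine this with (5.2) and $\sqrt n\,x_k\ge\omega_k/\sqrt6$. Since $2\sqrt6<5$, part (a) follows.

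For (b), sorting is 1-Lipschitz in $\ell_\infty$, so $|\hat y_{\tau(i)}-y_i|\le\|\hat y-y\|_\infty$. Hence $\sqrt n\,|y_{\tau(i)}-y_i|\le2\Upsilon$. Let
$$m_i=\min\{i,\ \tau(i),\ n+1-i,\ n+1-\tau(i)\}.$$
By (4.1) and the definition of $\mu$,
$$\|A_{\tau(i)}-A_i\|_2^2\le4\mu\sigma^2\min\{\Upsilon/m_i,\ \mu/n\}.$$
Each value of $m_i$ occurs at most four times. Therefore
$$\sum_i\|A_{\tau(i)}-A_i\|_2^2\le16\mu\sigma^2\int_0^n\min\Big\{\frac\Upsilon t,\frac\mu n\Big\}\,dt=16\mu\sigma^2\Upsilon\Big(1+\log\frac\mu\Upsilon\Big).$$
By skew-symmetry, permuting the columns has the same Frobenius cost as permuting the rows. So $\|A^\tau-A\|_F^2$ is at most four times this sum. Finally, $2\sigma^2\le\|A\|_F^2$. $\blacksquare$

### 5.4 Proof of Corollary 4

In this proof, implicit constants may depend on $c$. Small $\varepsilon$ forces $n$ to be large and $np\ge\log n$.

All entries of $A$ are at most $\eta p$ in absolute value, and those with $i\le n/4$ and $j\ge n/2$ are at least $c\eta p$. Hence $\sigma\asymp\eta pn$, $\mu\asymp1$ and $\theta\asymp\sqrt{\log n}/\varepsilon$. Theorem 2 applies, with $\Upsilon\lesssim\varepsilon$.

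Let $m=\lceil n/4\rceil$. For $k\le(n+1)/2$, keep the terms $k\le a<k+m$ in (5.3). Their coefficients $d_{ak}$ sum to $A_{k,k+m}\ge c\eta p$, and (5.4) gives $Y_a\gtrsim k/\sqrt n$ for each of them. Together with the mirror-image argument for larger $k$, this yields
$$\sqrt n\,x_k\gtrsim\min\{k,n+1-k\}/n.\tag{5.12}$$

For $a\le n/2$, keep the terms $a<k\le a+m$ in $\sigma(y_a-y_{a+1})=\sum_kd_{ak}x_k$. These coefficients telescope to $\eta pF(m/n)\ge c\eta p$. Using (5.12), and the mirror-image argument for larger $a$, we obtain
$$\sqrt n\,(y_a-y_{a+1})\gtrsim\min\{a,n-a\}/n^2.$$
By Theorem 3(a), every inverted pair satisfies
$$\sum_{a=i}^{j-1}\min\{a,n-a\}\lesssim n^2\varepsilon.$$
The left side is $\gtrsim(j-i)^2$. By concavity of the summand, it is also $\gtrsim(j-i)\min\{l,n+1-l\}$ for both $l=i$ and $l=j$. This proves the first assertion.

Under the slope condition, $d_{ak}\ge c\eta p/n$ for all $a,k$. Also $\sum_kx_k\gtrsim\sqrt n$ by (5.12). Thus $\sqrt n(y_a-y_{a+1})\gtrsim1/n$, and every inverted pair has $j-i\lesssim n\varepsilon$. $\blacksquare$

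### 5.5 Proof of Proposition 5

Let $r^0$ have $\lfloor n/2\rfloor$ entries equal to $1/8$, as many equal to $-1/8$, and one zero if $n$ is odd. Choose $\lfloor n/4\rfloor$ disjoint pairs among its positive coordinates. Obtain $r^l$ by adding $t$ and $-t$ to the two coordinates of the $l$th pair, where
$$t=\frac1{10}\sqrt{\frac{\log n}{\eta^2pn}}.$$
In model $l$, let $R_{ij}\in\{-1,1\}$ have mean $\eta(r_i^l-r_j^l)\in[-\frac12,\frac12]$.

The vectors $r^l$ are centered and have a common norm between $\sqrt{n-1}/8$ and $\sqrt n/4$. The formulas of Example 1 depend only on $A$, so they give $\mu\le3$ and $\theta\asymp\eta\sqrt{np}$. They also give $\sqrt n\,\|y^l-y^{l'}\|_\infty\ge4t$ for $l\ne l'$.

Two of these models differ in at most $4n$ comparisons, with means differing by at most $2\eta t$. Bounding the Kullback–Leibler divergence of each outcome by its chi-squared divergence, we find that the divergence between the models is at most
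$$4np\cdot\tfrac43(2\eta t)^2\le0.22\log n.$$
For large $n$, Fano's inequality shows that every estimator has $\sqrt n\|\check y-y\|_\infty\ge2t$ with probability at least $1/2$ in some model. $\blacksquare$

## 6 Conclusion and future directions

The guarantees for SVD-RS do not depend on the rank-two structure that motivated the algorithm. Strong stochastic transitivity already supplies a monotone singular vector and a spectral gap. It also gives the optimal entrywise rate at bounded coherence.

We have not optimized the power of $\mu$ in the general SST bound, and we do not know whether the factor $\kappa$ is needed. It would also be useful to determine the best gap constant under STI. Other natural extensions are to the normalized algorithm SVD-NRS of [1] and to nonuniform comparison graphs.

## References

1. A. d'Aspremont, M. Cucuringu, H. Tyagi. Ranking and synchronization from pairwise measurements via SVD. *JMLR*, 2021. arXiv:1906.02746.
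2. Z. S. Zhong, S. Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808.
3. J. Eldridge, M. Belkin, Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. *ALT*, 2018.
4. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
5. H. Yan, K. Levin. Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models. arXiv:2410.24195.
6. H. Yan, K. Levin. Improved dependence on coherence in eigenvector and eigenvalue estimation error bounds. arXiv:2502.09840.
7. F. Liu, K. Wang, W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
8. N. Shah, S. Balakrishnan, A. Guntuboyina, M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inf. Theory*, 2017.
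9. N. Shah, M. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. *JMLR*, 2018.
10. S. Chatterjee, S. Mukherjee. Estimation in tournaments and graphs under monotonicity constraints. *IEEE Trans. Inf. Theory*, 2019.
11. C. Mao, A. Pananjady, M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.
12. C. Mao, J. Weed, P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018.
13. G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
14. Y. Chen, J. Fan, C. Ma, K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.*, 2019.
15. Y. Yang, C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
16. F. Fogel, A. d'Aspremont, M. Vojnovic. Spectral ranking using seriation. *JMLR*, 2016.
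17. J. Atkins, E. Boman, B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.*, 1998.
18. Q. Bertrand, W. Czarnecki, G. Gidel. On the limitations of the Elo, real-world games are transitive, not additive. *AISTATS*, 2023.
19. X. Jiang, L.-H. Lim, Y. Yao, Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.*, 2011.
20. R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
21. C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.
22. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
23. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Reference [9] analyzes ranking by row sums. For the combination of SST with STI mentioned in Section 2.2, see Y. Yue, J. Broder, R. Kleinberg, T. Joachims, The $K$-armed dueling bandits problem, *J. Comput. Syst. Sci.*, 2012.

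## Appendix A. Matrix analysis

**Perron–Frobenius [20, Chapter 8].** A symmetric matrix with positive entries has a simple largest eigenvalue, with a strictly positive eigenvector. If an entrywise nonnegative matrix has a strictly positive eigenvector, the corresponding eigenvalue is its spectral radius.

**Weyl and Davis–Kahan [20, 21].** A perturbation changes each singular value by at most its spectral norm. Let $S,\hat S$ be symmetric, with $g=\lambda_2(S)-\lambda_3(S)>0$ and $\|\hat S-S\|_2\le g/4$. Then $\lambda_2(\hat S)>\lambda_3(\hat S)$, and the projectors onto the two leading eigenvectors satisfy $\|\hat P-P\|_2\le2\|\hat S-S\|_2/g$.

## Appendix B. Probabilistic inequalities

The first statement follows from [22, Corollary 3.12 and Remark 3.13]. The others are standard; see [23].

**Spectral norm.** Let $S$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. Suppose $\max_i\sum_j\mathbb ES_{ij}^2\le s^2$. Then, for an absolute constant $C$ and all $t\ge0$,
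$$\mathbb P(\|S\|_2\ge5s+t)\le N\exp\big(-t^2/(Cb^2)\big).$$

**Bernstein.** A sum $S$ of independent centered variables bounded by $b$, with total variance $v$, satisfies
$$\mathbb P(|S|\ge t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
By integration, a sum $S$ of independent variables in $[0,b]$ satisfies $\|S\|_{L^q}\lesssim\mathbb ES+qb$ for $q\ge1$.

**Symmetrization and convex concentration.** Let $\epsilon_a$ be independent uniform signs. For independent random vectors $Y_a$, independent of the signs,
$$\Big\|\sum_a(Y_a-\mathbb EY_a)\Big\|_{L^q}\le2\Big\|\sum_a\epsilon_aY_a\Big\|_{L^q}.$$
If $f\ge0$ is convex and $\ell$-Lipschitz in the Euclidean norm, Talagrand's inequality gives $\|f(\epsilon)\|_{L^q}\le\mathbb Ef(\epsilon)+C\ell\sqrt q$.

**Fano.** Given $N$ laws with pairwise Kullback–Leibler divergences at most $\beta$, every test errs with probability at least $1-(\beta+\log2)/\log N$ under one of them.

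## Appendix C. Proof of Lemma 6

Put $D=np$ and $q=2\lceil\log n\rceil$. Then $q\le4D$ and $n^{1/q}\le2$.

The entries of $Z$ are bounded by $2M$ and have variance at most $pM^2$. Write $Z=G-G^T$ with $G$ upper triangular. As in [1], apply the spectral norm inequality to $\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$. This gives $\mathbb P(\|X\|_2>C_1)\le n^{-3}$ for an absolute constant $C_1$.

**Step 1: A norm adapted to the sampling.** Let $T\subset[n]$ contain each index independently with probability $p$, independently of $X$. For a complex matrix $W$ with $n$ rows, define
$$N(W)=D^{-1/2}\big(\mathbb E_T\|W_T\|_F^q\big)^{1/q}.$$
The moment form of Bernstein's inequality gives
$$N(W)\lesssim\frac{\|W\|_F}{\sqrt n}+\sqrt{\frac qD}\,\|W\|_{2,\infty},\qquad \big\|\sqrt{|T|}\big\|_{L^q}\lesssim\sqrt D.\tag{C.1}$$

Fix $J\subset[n]$ and a matrix $W$ with $W_J=0$. We claim that
$$\big\|\,\|(XW)_J\|_F\big\|_{L^q}\lesssim\big(\sqrt{|J|}+\sqrt q\big)N(W).\tag{C.2}$$
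Only the independent entries $X_{ij}$ with $i\in J$ and $j\notin J$ occur. By symmetrization, we may replace them by $\epsilon_{ij}H_{ij}/(M\sqrt D)$ at the cost of a factor two. With $\xi_{ji}=\xi_{ij}$, put
$$v_i^2=D^{-1}\sum_{j\notin J}\xi_{ij}\|W_j\|_2^2\qquad(i\in J).$$

Condition on the $\xi_{ij}$ and $R_{ij}$. The Frobenius norm is then a convex function of the signs, with mean at most $\sqrt{|J|}\max_iv_i$. By Cauchy–Schwarz in each row, its Lipschitz constant is at most $\max_iv_i$. Its conditional $L^q$ norm is therefore $\lesssim(\sqrt{|J|}+\sqrt q)\max_iv_i$. Finally, $\|v_i\|_{L^q}=N(W)$ for each $i$, so $\|\max_iv_i\|_{L^q}\le2N(W)$. This proves (C.2).

**Step 2: Leaving out a set of rows.** Fix $z\in\mathbb C$ with $|z|=\rho$, where $\rho\le1/(2C_1)$ is an absolute constant chosen below. For $S\subset[n]$, obtain $X^S$ by setting the rows and columns in $S$ to zero. Obtain $U^S$ by setting the rows in $S$ to zero. Define
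$$V^S=(I-zX^S)^{-1}U^S\quad\text{if }\|X^S\|_2\le C_1,$$
and $V^S=0$ otherwise. This matrix depends only on $X^S$, and it vanishes on the rows in $S$.

For all $S,J\subset[n]$,
$$\|V^S_J\|_F\le2\|U_J\|_F+2\rho\,\|(XV^{S\cup J})_J\|_F.\tag{C.3}$$
To see this, we may assume $\|X^S\|_2\le C_1$, in which case $\|X^{S\cup J}\|_2\le C_1$ too. The matrix $(I-zX^S)(V^S-V^{S\cup J})$ vanishes outside the rows in $J\setminus S$. For $i\in J\setminus S$, its $i$th row is $U_i+z(XV^{S\cup J})_i$. Since $\|(I-zX^S)^{-1}\|_2\le2$ and $V^{S\cup J}_J=0$, inequality (C.3) follows.

**Step 3: Closing the estimate.** Let $\Lambda=\max_S\|N(V^S)\|_{L^q}$, which is finite. The matrix $V^{S\cup J}$ is independent of the rows of $X$ in $J$. Applying (C.2) conditionally in (C.3) gives, for fixed $S$ and $J$,
$$\big\|\,\|V^S_J\|_F\big\|_{L^q}\le2\|U_J\|_F+C\rho\big(\sqrt{|J|}+\sqrt q\big)\Lambda.\tag{C.4}$$
Substitute $J=T$, take the $L^q$ norm in $T$, and divide by $\sqrt D$. By Fubini's theorem, (C.1) and $q\le4D$,
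$$\Lambda\le2N(U)+C'\rho\Lambda$$
for an absolute constant $C'$. Choosing $\rho\le1/(2C')$ gives $\Lambda\le4N(U)$.

Now take $S=\emptyset$ and $J=\{i\}$ in (C.4). Together with (C.1), this yields, uniformly over $|z|=\rho$,
$$\big\|\,\|V^\emptyset_i\|_2\big\|_{L^q}\le C''b,\qquad b:=\sqrt{\frac{\log n}n}\,\|U\|_F+\kappa\|U\|_{2,\infty}.$$

**Step 4: Extracting the powers.** By Cauchy's formula, $\mathbf 1_{\{\|X\|_2\le C_1\}}X^kU$ is the average of $z^{-k}V^\emptyset$ over the circle $|z|=\rho$. By Minkowski's inequality, the length of each of its rows has $L^q$ norm at most $C''\rho^{-k}b$. Markov's inequality shows that this length exceeds $\exp(3k)\,C''\rho^{-k}b$ with probability at most $\exp(-3kq)\le n^{-6k}$.

A union bound over all rows and all $k\ge1$ costs at most $n^{-3}$. Adding the probability that $\|X\|_2>C_1$ completes the proof. $\blacksquare$
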